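# Quaternionic State Space Models Cannot Continuously Track Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models (SSMs) increasingly use input-dependent rotations, generated by exponentiating the output of a network. The quaternionic SSM Icosian reaches all of $\mathrm{SO}(4)$ in this way and tracks each of its finite subgroups. We ask whether it can track the rotation group itself when its input depends continuously on the rotation. We prove that it cannot, at any depth. For an absolute constant $C$, every network with $N$ blocks has a set of words of length $C^N$ that all end in the same state and whose products include every 3D rotation. This holds for all weights, in exact arithmetic, and with any readout. The obstruction is topological, and we determine the block size at which it disappears. Tracking 3D rotations at all lengths requires blocks of dimension five when the tokens are unit quaternions, and six when they are rotation matrices. These sizes suffice. Below them, length $T$ takes $\Theta(\log T)$ blocks. Likewise, the complex-valued Mamba-3 cannot track planar rotations, although one quaternionic block can.

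## 1 Introduction

The state tracking ability of an SSM is usually judged by the group in which its transitions lie. Mamba-3 (Lahoti et al., 2026) rotates planes, and one layer tracks finite abelian groups (Shakerinava et al., 2026). Icosian (Anonymous, 2026) rotates 4D blocks, and one layer tracks every finite subgroup of $\mathrm{SO}(4)$. The proof of the latter result uses that the parametrization is surjective, so that each token can be assigned any rotation.

For a continuous alphabet, the assignment must also be continuous. Icosian is evaluated on rotations drawn from $\mathrm{SO}(3)$ and $\mathrm{SO}(4)$, but it receives each rotation through a logarithm, which jumps across a branch cut. A rotation matrix has no such cut, and neither does any continuous feature of it. This suggests a question: *can a rotational SSM track its own rotation group if nobody supplies the cut?*

For a single rotation, the difficulty is known and easy to repair. No continuous map converts all rotation matrices to quaternions, but there are four maps of which one is always correct (Xiang & Li, 2020). One might expect a few additional blocks or layers to repair the recurrent problem too. In this work, we show that no fixed number does. We make three contributions, summarized in Table 1.

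- **An Obstruction at Every Depth.** A network with $N$ small blocks loses the target entirely on some words of length $C^N$. The bound covers decay, input terms, unbounded states and position-dependent weights. It uses no regularity beyond continuity.
- **Sharp Block Sizes.** For 3D rotations, the least sufficient block size is five with quaternion tokens and six with matrix tokens. Below these sizes, the optimal number of blocks is $\Theta(\log T)$.
- **A Classification.** Among compact connected Lie groups, Icosian tracks exactly the abelian ones. Mamba-3 tracks only the trivial group.

Table 1: **Block size and continuous state tracking.**

| Tokens | $\Theta(\log T)$ blocks needed | Constantly many blocks suffice |
|---|---|---|
| Unit complex numbers $S^1$ | $d\le2$ (Mamba-3) | $d\ge4$ |
| Unit quaternions $S^3$ | $d\le4$ (Icosian) | $d\ge5$ |
| Rotation matrices $\mathrm{SO}(3)$ | $d\le5$ | $d\ge6$ |

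## 2 Preliminaries

We define the models and the tasks, and then recall the topology that we use.

### 2.1 Rotational State-Space Models

The tokens $x_1,\dots,x_T$ are elements of a compact connected Lie group $G$, and $x_0:=1$.

**Definition 1** (Rotational SSM). *A rotational SSM with $N$ blocks of size $d$ has states $h^1,\dots,h^N\in\mathbb R^d$ with fixed initial values and updates*

$$h^j_t=\alpha^j_t\exp(\Omega^j_t)\,h^j_{t-1}+b^j_t,\qquad \alpha^j_t\ge0,\quad \Omega^j_t\in\mathfrak{so}(d),\quad b^j_t\in\mathbb R^d. \tag{1}$$

*The coefficients are functions of $x_{t-1},x_t$ and of the states $h^i_{t-1},h^i_t$ with $i<j$. These functions may change with $t$. Each is continuous on an open set containing all arguments that occur.*

Here $N$ counts blocks over all layers, heads and channels. Smaller blocks are included by padding. Embeddings, gates, normalizations, MLPs and residual connections are absorbed into the coefficient functions.

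Icosian has this form with $d=4$, since its rotation $h\mapsto e^{l}h\,e^{-r}$, with $l,r\in\operatorname{Im}\mathbb H$, is the exponential of $h\mapsto lh-hr$. The dependence on step $t-1$ covers its trapezoidal input term. Mamba-3 has this form with $d=2$. In positive results, the two names refer to these classes, with arbitrary continuous coefficients.

### 2.2 Tracking Continuous Groups

In the rigid-body task of Heo et al. (2026), the *target* is the image of a fixed unit vector $v_0$ under $x_T\cdots x_1$. For $G=S^1$ it lies on the unit circle. For $G=\mathrm{SO}(3)$ it lies on $S^2$, as it does for $G=S^3$ acting on $\operatorname{Im}\mathbb H$ by conjugation.

**Definition 2** (Tracking and Blindness). *Write $h_T=(h^1_T,\dots,h^N_T)$. A network* tracks *the task at length $T$ if the target is a function of $(x_T,h_T)$. It is* blind *at length $T$ if some value of $(x_T,h_T)$ occurs together with every possible target.*

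The readout need not be continuous. If a blind network predicts a unit vector, its prediction is off by $180^\circ$ on some word.

### 2.3 Degrees

A *$k$-family* is a compact connected smooth $k$-manifold without boundary. All maps are continuous unless stated otherwise. A map between $k$-families has a degree modulo two, which counts the preimages of a regular value after smoothing (Milnor, 1965). Degrees multiply under composition, and a map of odd degree is surjective. A map has even degree if it factors through a contractible space, or through a circle when $k\ge2$.

Degrees of maps into $S^1$ or $S^3$ add under pointwise multiplication. Indeed, by the Künneth formula, the multiplication map pulls the top cohomology class $u$ back to $u\times1+1\times u$ (Hatcher, 2002, Section 3.C).

## 3 The Topological Obstruction

We construct a continuous family of words along which the final state barely moves, while the target takes every value. Proofs are deferred to Appendix A.

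### 3.1 Splitting the Network into Stages

**Definition 3** (Cascade). *A cascade with inputs $x_t\in X_t$ has stages $s^i$ with values in groups $K_i$, fixed initial values, and updates*

$$s^i_t=a^i_t(x_t,s^1_{t-1},\dots,s^{i-1}_{t-1})\,s^i_{t-1}.$$

*The multipliers $a^i_t$ are continuous in the sense of Definition 1. The cascade has*

- *type 1 if every $K_i$ is the additive group $\mathbb R$;*
- *type 2 if every $K_i$ is $\mathbb R$ or $\mathrm{Sp}(2)$;*
- *type 3 if every $K_i$ is $\mathbb R$ or $S^3$, and every $S^3$-valued multiplier factors through a Euclidean space.*

The group $\mathrm{Sp}(2)$ of unitary $2\times2$ quaternionic matrices is the double cover of $\mathrm{SO}(5)$. The type of a cascade will be the dimension of the families that we feed to it.

The change of frame behind Icosian's fast implementation (Anonymous, 2026, Proposition 4) turns a network into a cascade.

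**Proposition 1** (Cascade Form). *Suppose that all $\alpha^j_t$ are positive, and set every even-numbered token to $1$. The states at even times are continuous functions of the states of a cascade with at most $7N$ stages, whose inputs are the odd-numbered tokens. Its type is 1 for $d=2$, 3 for $d=4$, and 2 for $d=5$.*

### 3.2 Holding One Stage Still

**Definition 4** (Probe). *A probe of $k$-families $X_1,\dots,X_M$ is a $k$-family $Z$ with maps $z_t\colon Z\to X_t$ whose degrees have odd sum. It* holds *maps $a_t\colon X_t\to K$ within $\varepsilon$ if the product $a_M(z_M)\cdots a_1(z_1)$ stays within $\varepsilon$ of a constant on $Z$.*

In our probes, one input sweeps its whole family. The other inputs move along curves so as to cancel its effect on the stage.

**Proposition 2** (Holding One Stage). *Let $(K,k)$ be $(\mathbb R,k)$ with $k\ge1$, or $(\mathrm{Sp}(2),2)$, or $(S^3,3)$. There is an integer $M=M(K)$ with the following property. For any $k$-families $X_1,\dots,X_M$, any maps $a_t\colon X_t\to K$, of even degree in the last case, and any $\varepsilon>0$, some probe holds the maps within $\varepsilon$.*

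The main difficulty is that $M$ must be independent of the maps and of $\varepsilon$. The maps may be unrelated to one another, nowhere differentiable, and of very different sizes.

### 3.3 Holding All Stages Still

Probes can be nested. Split the positions into consecutive segments, take a probe of each segment, and then take a probe of the resulting families. Since degrees multiply, this gives a probe of the original families. Nesting lets us remove the stages one at a time.

**Proposition 3** (Holding a Cascade). *Consider a cascade of type $k$ whose inputs range over $k$-families $X_1,\dots,X_T$, with $T=\prod_iM(K_i)$. For every $\varepsilon>0$, there is a probe on which the final state stays within $\varepsilon$ of a constant.*

### 3.4 Expressivity Bounds at Every Depth

The odd degree of a probe forces the target to take every value, which gives our main result.

**Theorem 1** (Blindness of Small Blocks). *There is an absolute constant $C$ such that every rotational SSM with $N\ge1$ blocks of size $d$ is blind at all lengths $T\ge C^N$ in each of the following cases:*

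1. *$G=S^1$ and $d\le2$;*
2. *$G=S^3$ and $d\le4$;*
3. *$G=\mathrm{SO}(3)$ and $d\le5$.*

*In case 2, one value of $(x_T,h_T)$ occurs together with every product $x_T\cdots x_1\in S^3$.*

Left multiplication embeds $S^3$ in $\mathrm{SO}(4)$ and is transitive on unit vectors. Icosian is therefore also blind on the $\mathrm{SO}(4)$ task with matrix tokens.

**Other Parametrizations.** The proof uses only that $\exp$ is a continuous map defined on a vector space, so it also covers Cayley transforms and Euler angles. Case 3 needs only that the transitions lift continuously to the double cover. It thus remains true if the quaternions are produced by normalizing a nonzero vector.

## 4 Matching Constructions

**Theorem 2** (Exact Trackers). *The following networks exist, with coefficient functions that do not depend on the position.*

1. *One Icosian block tracks $S^1$ at all lengths.*
2. *Six blocks of size five track the task with tokens in $S^3$ at all lengths.*
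3. *Two blocks of size six track the task with tokens in $\mathrm{SO}(3)$ at all lengths.*
4. *For each of the three tasks, $O(\log T)$ blocks of any size track it at all lengths up to $T$.*

Parts 2 and 3 use the matrix

$$J(g)=\begin{pmatrix}0&-g^{-1}\\ g&0\end{pmatrix},\qquad J(g)^2=-I,\qquad \exp\big(\pm\tfrac\pi2J(g)\big)=\pm J(g). \tag{2}$$

It is familiar from the Whitehead lemma in $K$-theory. For orthogonal $g$, it is skew-symmetric and linear in the entries of $g$. A block can therefore apply $g$ to half of its state without computing a logarithm of $g$.

Theorems 1 and 2 establish Table 1. They also classify the connected groups that the two architectures can track.

**Corollary 1** (Connected Groups). *Let $G$ be a compact connected Lie group, and take the product itself as the target. Some Icosian network tracks $G$ at all lengths if and only if $G$ is abelian, and then one layer suffices. Some Mamba-3 network does so if and only if $G$ is trivial.*

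## 5 Related Work

**State Tracking with SSMs.** Merrill et al. (2024) bound SSMs through circuit complexity, and Shakerinava et al. (2026) characterize the finite groups tracked by diagonal layers at finite precision. Jia (2026) and Shikder et al. (2026) study finite groups for rotation and quaternion blocks. Rochau (2026) characterizes the finite groups decided by continuous stacks with bounded states, for any depth and block sizes. These obstructions concern finite alphabets and cannot yield Theorem 1: one block tracks any finite set of 3D rotations, by interpolating their logarithms. Heo et al. (2026) derive obstructions from the Lie algebra of the transitions. None arises here, since $\mathfrak{so}(3)\subset\mathfrak{so}(4)$.

**Continuity of Rotation Representations.** De Haan & Falorsi (2018) and Zhou et al. (2019) identify topological defects of quaternion and exponential outputs. The closest earlier work is Xiang & Li (2020). They prove that every continuous conversion of a rotation matrix into a quaternion errs by $180^\circ$ somewhere, and that an ensemble of four conversions avoids this. These results concern a prescribed representation of one rotation. Theorem 1 allows any internal encoding, with any continuous computation between blocks, and shows that under composition no bounded ensemble suffices.

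**Proof Techniques.** Stage-by-stage analysis of cascades goes back to Krohn & Rhodes (1965). Lemma 2 is a version of the mountain-climbing theorem (Whittaker, 1966). Lemma 3 combines nearly straight arcs with a degree argument, in the spirit of Goto's (1969) proof of Yamabe's theorem on arcwise connected subgroups. The first step of Lemma 4 is a substitute for the bounded-width homotopies of Calder & Siegel (1980). Part 4 of Theorem 2 is the standard binary scan (Blelloch, 1990; Liu et al., 2023), included to show that the lower bound is tight.

## 6 Conclusion

A parametrization can reach every rotation and still be unable to track rotations from continuous inputs. For complex and quaternionic SSMs, neither depth nor width removes this obstruction, and the number of blocks must grow logarithmically with the length. Two changes do remove it. One is to supply a discontinuous encoding, as the experiments of Anonymous (2026) do. The other is to enlarge the blocks to dimension five or six.

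**Limitations.** Our bounds concern worst-case words. This is unavoidable for bounds that are independent of the weights: a block whose generator is a logarithm of the token outside a set of measure $\delta$ is exact on a random word with probability at least $1-T\delta$. The constant $C$ comes from compactness and is not explicit. The order $\log T$ is optimal when depth is unrestricted, but we do not determine the optimal width at a fixed depth. We also leave open the circle with $d=3$. Transitions that are not scaled rotations are outside our model.

## A Proofs

### A.1 Proof of Proposition 1 (Cascade Form)

*Proof.* The universal cover of $\mathrm{SO}(d)$ is $\mathbb R$ for $d=2$, $S^3\times S^3$ for $d=4$, and $\mathrm{Sp}(2)$ for $d=5$. For each block, take the exponential in this cover and set

$$Q_t=\exp(\Omega_t)Q_{t-1},\qquad A_t=A_{t-1}+\log\alpha_t,\qquad \tilde h_t=\tilde h_{t-1}+e^{-A_t}Q_t^{-1}b_t,$$

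where $Q_0$ is the identity, $A_0=0$ and $\tilde h_0=h_0$. Induction on $t$ gives $h_t=e^{A_t}Q_t\tilde h_t$.

Order the stages by block. Within a block, list the factors of $Q$, then $A$, then the $d$ coordinates of $\tilde h$. This gives at most seven stages per block.

Now merge steps $2t-1$ and $2t$, where $x_{2t-2}=x_{2t}=1$. By induction along the stages, each merged multiplier is a continuous function of $x_{2t-1}$ and of the earlier stages at time $2t-2$. Each $S^3$-valued multiplier is a product of two exponentials, so it factors through $\mathbb R^6$. □

### A.2 Proof of Proposition 2 (Holding One Stage)

We first treat $\mathbb R$ and the circle, then maps with small images, and finally show how to make the images small.

**Conventions.** Compact groups carry bi-invariant Riemannian metrics. Errors in the factors of a product therefore add, $\exp$ is 1-Lipschitz, and every element at distance $\delta$ from $1$ is $\exp(\delta u)$ for a unit vector $u$.

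Given constants $c_t$, let $P_t=c_t\cdots c_1$. To *recenter* the maps $a_t$ at $c_t$ is to replace them by $P_t^{-1}a_tP_{t-1}$. This sends the value $c_t$ to $1$, preserves degrees, and multiplies the total product by a constant. If $c_t=a_t(o_t)$ for base points $o_t\in X_t$, we call the new maps *normalized*. A normalized map can be removed from the product by fixing its input at $o_t$.

A map into the group of Proposition 2 or Lemma 4 is *admissible* if $k=2$, or if $k=3$ and its degree is even. Admissibility is preserved by products, translations and precomposition with maps between families.

We use three facts about a compact connected Lie group $H$ (Bröcker & tom Dieck, 1985, Chapter V). First, $\pi_2(H)=0$. Second, $[H,H]$ is closed and connected, and $H/[H,H]$ is a torus, trivial exactly when $H$ is semisimple. Third, a simply connected $H$ is a product of simply connected simple groups.

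**Lemma 1** (Solving Along a Family). *Let $X$ be a $k$-family, $\Phi\colon X\times W\to V$ a map and $v\in V$. Suppose that one of the following holds.*

*(a) $W=[0,1]^m$, $V=\mathbb R^m$, $\Phi\ne v$ on $X\times\partial W$, and each $\Phi(x,\cdot)$ has odd degree over $v$.*

*(b) $W$ and $V$ are circles, and each $\Phi(x,\cdot)$ has odd degree.*

*Then for every $\varepsilon>0$ there are a $k$-family $Z$ and maps $p\colon Z\to X$, $w\colon Z\to W$ such that $p$ has odd degree and $\Phi(p,w)$ stays within $\varepsilon$ of $v$.*

*Proof.* Replace $\Phi$ by a close smooth map and $v$ by a close regular value. The preimage of $v$ is a compact $k$-manifold that avoids $X\times\partial W$. If $x$ is a regular value of its projection to $X$, then $v$ is a regular value of $\Phi(x,\cdot)$, so $x$ has an odd number of preimages. Hence some connected component projects with odd degree. □

**Lemma 2** (The Line and the Circle). *For every $\varepsilon>0$, any two maps $a_t\colon X_t\to\mathbb R$ are held within $\varepsilon$ by some probe. If $k\ge2$, the same is true of maps into $\mathbb R/\mathbb Z$.*

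*Proof.* For the line, assume by symmetry that the range of $a_1$ is at least as long as that of $a_2$. Let $\gamma$ be a path in $X_1$ from a minimum of $a_1$ to a maximum. Put

$$\Phi(x,s)=a_2(x)+a_1(\gamma(s))+\varepsilon(s-\tfrac12),\qquad v=\min a_1+\max a_2.$$

Then $\Phi(x,0)<v<\Phi(x,1)$ for all $x\in X_2$. Apply Lemma 1(a) with tolerance $\varepsilon/2$, and take $z_1=\gamma\circ w$ and $z_2=p$.

For the circle, let $m_t\mathbb Z$ be the image of $\pi_1(X_t)$ under $a_t$. If $m_1=m_2=0$, lift both maps to $\mathbb R$. Otherwise let $2^e$ be the largest power of two dividing both, and assume by symmetry that $m_1/2^e$ is odd. Both maps lift to maps $\tilde a_t$ into $\mathbb R/2^e\mathbb Z$, and $\tilde a_1\circ\gamma$ has odd degree for some loop $\gamma$. Apply Lemma 1(b) to $\tilde a_2(x)+\tilde a_1(\gamma(s))$. The map $z_1=\gamma\circ w$ has even degree because $k\ge2$. □

**Lemma 3** (Maps with Small Images). *For every compact Lie group $K$ there are $M$ and $\rho>0$ such that, for every $\varepsilon>0$, any $M$ maps with values within $\rho$ of $1$ are held within $\varepsilon$ by some probe.*

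*Proof.* Identify the Lie algebra isometrically with $\mathbb R^m$. We prove the following claim for $j=0,\dots,m$.

> For every nonempty open set $\mathcal V$ of subspaces of codimension $j$, there are $M$ and $\rho$ with this property. For any $M$ maps within $\rho$ of $1$ and any $\varepsilon>0$, some probe keeps the logarithm of the product within $\varepsilon$ of a coset of some $V\in\mathcal V$.

The case $j=0$ is trivial, and $j=m$ is the lemma. Note that $\rho$ may always be decreased. Assume the claim for $j$, and fix $\mathcal V$ for $j+1$.

**Step 1: independent directions.** Let $V_1,\dots,V_r$ be the coordinate subspaces of codimension $j$. Every $j$-dimensional subspace is complementary to one of them. Hence any unit vectors $e_i\in V_i$ span at least $j+1$ dimensions. Since $\mathcal V$ is open, there are $V\in\mathcal V$ and a set $I$ of $j+1$ indices such that, for some $c>0$,

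$$\operatorname{dist}\Big(\sum_{i\in I}s_ie_i,\;V\Big)\ge c\max_{i\in I}|s_i|\quad\text{for all }s\in\mathbb R^I. \tag{3}$$

The same $I$ and $V$ work for nearby tuples with $c/2$. By compactness, we may take $c$ independent of $(e_i)$.

**Step 2: constants.** Put $\eta=c/(8m)$ and choose an integer $n$ with

$$m(2\eta n+2)+2<cn/2. \tag{4}$$

Let $E_i$ be a finite $\eta$-net in the unit sphere of $V_i$. Let $\mathcal V_i$ be a neighborhood of $V_i$ whose members have all their unit vectors within $\eta/2$ of that sphere. For each $i$, reserve $n|E_i|+1$ segments of positions, each of the length that the induction hypothesis requires for $\mathcal V_i$. Call them segments of class $i$. Their total length is $M$.

Let $\mu(y_1,\dots,y_B)=\log(\exp y_B\cdots\exp y_1)$, with one argument per segment. Its derivative at zero is the summation map. On a small ball around zero, therefore,

$$\Big|\mu(y)-\mu(y')-\sum_b(y_b-y'_b)\Big|\le\max_b|y_b-y'_b|. \tag{5}$$

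Choose $\rho$ so small that the induction hypothesis applies and all tuples of logarithms of segment products lie in this ball. None of these choices depends on the maps or on $\varepsilon$.

**Step 3: nearly straight paths.** Apply the induction hypothesis to every segment, with a tolerance $\varepsilon'$ much smaller than $\eta\varepsilon$. We obtain families $Z_b$ and logarithms of segment products $y_b\colon Z_b\to\mathbb R^m$. Choose base points $o_b$ and put

$$\delta=\min_b\,\max_{Z_b}|y_b-y_b(o_b)|,$$

with the minimum attained at $b_0$. If $\delta\le\varepsilon/2$, fix all other segments at their base points. By (5), $Z_{b_0}$ is then the required probe.

Otherwise, in every other $Z_b$ take a path from $o_b$, stopped when $|y_b-y_b(o_b)|$ first reaches $\delta$. For a segment of class $i$, the final displacement is within $2\varepsilon'$ of a member of $\mathcal V_i$. Since $\delta>\varepsilon/2$, its direction is within $2\eta$ of a point of $E_i$. By the pigeonhole principle, $n$ segments of class $i$ share the same point $e_i\in E_i$.

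Traverse these $n$ paths one after another as a parameter $s_i$ runs through $[0,1]$. Their displacements then sum to $n\delta s_ie_i$, up to an error of at most $(2\eta n+2)\delta$.

**Step 4: solving.** Take $I$ and $V$ from (3), and fix all unused segments at their base points. For $x\in Z_{b_0}$ and $s\in[0,1]^I$, let $\Phi(x,s)$ be the logarithm of the total product minus its value at the base points. The segment $b_0$ contributes at most $\delta$, and so does the error in (5). By (4),

$$\Big|\Phi(x,s)-n\delta\sum_{i\in I}s_ie_i\Big|<\frac{cn\delta}2 .$$

Project to $\mathbb R^m/V$, and let $v$ be the image of $\frac{n\delta}{2}\sum_{i\in I}e_i$. By (3), the linear term stays at distance at least $cn\delta/2$ from $v$ on the boundary of the cube. The straight-line homotopy from $\Phi(x,\cdot)$ to the linear term thus avoids $v$ there, so $\Phi(x,\cdot)$ has odd degree over $v$. Lemma 1(a) gives a family with odd degree over $Z_{b_0}$. Its maps to the other $Z_b$ factor through intervals, so it is the required probe. □

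A *continuum* is a nonempty compact connected set. The continua in a compact metric space form a compact space under the Hausdorff distance.

**Lemma 4** (Shrinking in a Simple Group). *Let $S$ be a simply connected compact simple Lie group with $k=2$, or let $S=S^3$ with $k=3$. Let $Y\ni1$ be a continuum generating a dense subgroup of $S$. For every $\sigma>0$ there are $n$ and $\eta>0$ such that any $n$ normalized admissible maps with images within Hausdorff distance $\eta$ of $Y$ are held within $\sigma$ by some probe.*

*Proof.* It suffices to obtain an absolute multiple of $\sigma$.

**Step 1: one model for all maps.** We find a compact space $B$ and a null-homotopic map $\iota\colon B\to S$ with the following property. For every admissible $a\colon X\to S$ there are a $k$-family $Z$, a map $p\colon Z\to X$ of odd degree and a map $f\colon Z\to B$ such that $a\circ p$ is within $3\sigma$ of $\iota\circ f$.

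For $k=2$, let $B$ be the 2-skeleton of a triangulation of $S$ with mesh below $\sigma$. Its inclusion $\iota$ is null-homotopic, since $\pi_1(S)=\pi_2(S)=0$. Take $Z=X$, and let $f$ be a simplicial approximation of $a$.

For $k=3$, let $B$ be the product of two closed balls of radius $\pi$ in $\operatorname{Im}\mathbb H$, and let $\iota(\xi,\xi')=e^\xi e^{\xi'}$. Move $a$ by less than $\sigma$ so that it is smooth and $\pm1$ are regular values. Choose a closed ball $D$ about $-1$, of radius below $\sigma$, whose preimage is a disjoint union of balls mapped diffeomorphically onto $D$. Their number is even. Pair them, and join the centers of each pair by a smooth path $\gamma$ avoiding the finite set $a^{-1}(1)$.

Form $Z$ by deleting the interiors of these balls and attaching a tube $\partial D\times[0,1]$ for each pair, using $a$ to identify the boundaries. Outside the tubes, let $p$ be the identity. Along a tube, let $p$ contract the first sphere to its center, follow $\gamma$, and expand to the second sphere. A point outside the balls and paths has one preimage, so $p$ has odd degree.

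Let $f_1$ equal $a$ outside the tubes and the projection to $\partial D$ on them. Let $f_2$ equal $-a\circ p$ where $p$ follows $\gamma$, and $1$ elsewhere. Both maps are continuous, and $f_1f_2$ is within $2\sigma$ of $a\circ p$. Both avoid $-1$, so we may take $f=(\log f_1,\log f_2)$.

**Step 2: factoring the model.** We claim that there is an $r$ such that, for every unit vector $e$ in the Lie algebra, the pointwise inverse of $\iota$ is within $\sigma$ of a product

$$c_r\exp(s_re)\,c_{r-1}\cdots c_1\exp(s_1e)\,c_0, \tag{6}$$

with constants $c_i\in S$ and maps $s_i\colon B\to[0,1]$.

Fix $e$. Since $S$ is simple, some conjugates $e_1,\dots,e_m$ of $e$ form a basis of the Lie algebra. The product $\prod_i\exp((s_i-\frac12)e_i)$ then gives coordinates near $1$. Subdividing a null-homotopy writes the pointwise inverse of $\iota$ as a finite product of maps into this coordinate neighborhood. This is an exact expression of the form (6).

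The same expression has error below $\sigma$ for all vectors near $e$. A finite cover of the unit sphere gives a uniform $r$, after padding with trivial factors.

**Step 3: realizing the constants.** Put $\sigma'=\sigma/(r+1)$. A closed subsemigroup of a compact group is a group, so products of elements of $Y$ are dense. Since $1\in Y$, there is an $n_0$ such that products of exactly $n_0$ elements are $\sigma'$-dense. Take $\eta\le\sigma'/n_0$. Any $n_0$ of our positions can then be fixed so that their product is within $2\sigma'$ of any prescribed constant.

**Step 4: realizing the exponentials.** Choose an integer $\nu\ge1/\sigma'$ and decrease $\eta$ so that every image contains a point farther than $1/\nu$ from $1$. In each $X_t$, stop a path from $o_t$ when $a_t$ first reaches distance $1/\nu$. Its final value is $\exp(u_t/\nu)$ for a unit vector $u_t$.

For $n$ large enough, $1+(r+1)n_0+r\nu$ of the $u_t$ lie within $\sigma'$ of a common unit vector $e$. Fix all other positions at their base points. Traverse any $\nu$ of the selected paths one after another as $s$ runs through $[0,1]$. Their product then stays within $\sigma'+2/\nu\le3\sigma'$ of $\exp(se)$.

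**Step 5: assembly.** Apply Step 1 to the earliest selected position. Use the later ones, in order, to realize the factors of (6) with parameters $s_i\circ f$. Their product is within $6\sigma$ of the inverse of $\iota\circ f$, so the total product is within $9\sigma$ of $1$. The earliest position has odd degree, and every other input factors through an interval. □

The next lemma is where the restriction to dimension five enters. It fails for $\mathrm{SU}(4)$, the double cover of $\mathrm{SO}(6)$, which contains $\mathrm{SO}(3)$.

**Lemma 5** (Quotients of Subgroups). *Every nontrivial closed connected subgroup $H$ of $S^3$ or $\mathrm{Sp}(2)$ has a surjective homomorphism $\chi\colon H\to S$ with connected kernel, where $S$ is a circle or a simply connected simple group.*

*Proof.* If $H$ is not semisimple, project the torus $H/[H,H]$ onto one coordinate. Otherwise it suffices to show that $H$ is simply connected, and to project onto a simple factor.

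In $S^3$, the only semisimple choice is $S^3$ itself. In $\mathrm{Sp}(2)$, rank and dimension leave the Lie algebras $\mathfrak{sp}(2)$, $\mathfrak{su}(3)$, $\mathfrak{su}(2)$ and $\mathfrak{su}(2)^2$. The first gives $H=\mathrm{Sp}(2)$. In the other cases, the universal cover of $H$ acts on $\mathbb C^4$ with finite kernel and preserves a symplectic form. We name irreducible representations by their dimensions.

- For $\mathrm{SU}(3)$, the action would be $3\oplus1$ or its dual. Neither is self-dual, so this case does not occur.
- For $\mathrm{SU}(2)$, irreducibles of odd dimension are orthogonal and so occur with even multiplicity. This leaves $4$, $2\oplus2$ and $2\oplus1\oplus1$, which are faithful.
- For $\mathrm{SU}(2)^2$, the irreducible $2\otimes2$ is orthogonal and thus not symplectic. This leaves the sum of the two standard representations, which is faithful.

In each case that occurs, $H$ equals its universal cover. □

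**Lemma 6** (Shrinking the Images). *Let $(K,k)$ be $(\mathrm{Sp}(2),2)$ or $(S^3,3)$. For every $\rho>0$ there is an $M$ such that any $M$ admissible maps into $K$ are held within $\rho$ by some probe.*

*Proof.* Call a closed connected subgroup $H\le K$ *good* if there are $M$ and $\eta>0$ such that the conclusion holds for all admissible maps with values within $\eta$ of $H$. We show by induction on dimension that every $H$ is good, including $K$. The trivial group is good.

**Step 1: images near a fixed continuum.** Let $Y$ be a continuum with $1\in Y\subseteq H$. We claim that there are $M_Y$ and $\eta_Y>0$ such that the conclusion holds for any $M_Y$ normalized admissible maps with images within Hausdorff distance $\eta_Y$ of $Y$.

The closed subgroup generated by $Y$ is connected. If it is smaller than $H$, the claim follows by induction. Otherwise take $\chi\colon H\to S$ from Lemma 5, choosing the identity if $H=K=S^3$. Its kernel $H'$ is good, with constants $M'$ and $\eta'$.

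Let $\operatorname{pr}$ be the nearest-point projection onto $H$, which is continuous near $H$. The maps $\chi\circ\operatorname{pr}\circ\,a_t$ are normalized, and their images approach $\chi(Y)$ as $\eta_Y\to0$. The set $\chi(Y)$ generates a dense subgroup of $S$. Given $\sigma>0$, Lemma 2 or Lemma 4 therefore provides an $n$ such that, for small $\eta_Y$, any $n$ of these maps are held within $\sigma$ by some probe.

On this probe, the product of the $\operatorname{pr}(a_t)$ lies in $H$, and its image under $\chi$ is within $\sigma$ of a constant. For small $\sigma$, it is thus within $\eta'/2$ of a coset $cH'$ with $c\in H$. Decrease $\eta_Y$ so that $n\eta_Y<\eta'/2$. The product of the $a_t$ is then within $\eta'$ of $cH'$.

Do this on $M'$ consecutive segments, and recenter the segment products at their constants $c$. Since $H'$ is normal in $H$, the new maps lie within $\eta'$ of $H'$. They are admissible, so the claim holds with $M_Y=nM'$.

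**Step 2: compactness.** Finitely many of the open Hausdorff balls from Step 1 cover the continua in $H$ that contain $1$. They also cover all continua that contain $1$ and lie within some $\eta_0>0$ of $H$. Otherwise a sequence of uncovered continua would converge to a covered one.

Let $M$ be the sum of the corresponding $M_Y$, and put $\eta=\eta_0/(2M)$. After normalization, any $M$ maps within $\eta$ of $H$ lie within $\eta_0$ of $H$. For some $Y$, at least $M_Y$ of their images lie in the ball around $Y$. Apply Step 1 to $M_Y$ of these maps, and fix the other inputs at their base points. □

*Proof of Proposition 2.* For $K=\mathbb R$, use Lemma 2. Otherwise take $M_1$ and $\rho$ from Lemma 3, and take $M_2$ from Lemma 6 for this $\rho$. Split $M_1M_2$ positions into $M_1$ segments. On each segment, Lemma 6 holds the product within $\rho$ of a constant. Recenter at these constants and apply Lemma 3. □

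### A.3 Proof of Proposition 3 (Holding a Cascade)

*Proof.* We use induction on the number of stages. With no stages, $T=1$ and the identity of $X_1$ is a probe.

Otherwise split the positions into $T'=T/M(K_1)$ segments. Consider runs in which the first stage is displaced by at most $\eta$ at the end of each segment. The input space is compact, and the final state depends continuously on the inputs and displacements. We can thus fix $\eta>0$ such that all these runs are defined and end within $\varepsilon/2$ of the undisturbed run.

The multipliers of the first stage depend only on the input. If they take values in $S^3$, they factor through a Euclidean space and have even degree. Proposition 2 gives, for each segment $j$, a probe $Z_j$ on which their product is within $\eta$ of a constant $c_j$.

Restrict the inputs to these probes, and reset the first stage to $c_j\cdots c_1s^1_0$ at the end of segment $j$. Each reset is a displacement of at most $\eta$. In this modified run, the values of the first stage during segment $j$ depend only on the point of $Z_j$.

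The remaining stages, read at the ends of segments, therefore form a cascade over $Z_1,\dots,Z_{T'}$. Its multipliers are products of the original ones, so it again has type $k$. By induction, some probe keeps its final state within $\varepsilon/2$ of a constant. The nested probe keeps the final state of the original cascade within $\varepsilon$ of a constant. □

### A.4 Proof of Theorem 1 (Blindness of Small Blocks)

*Proof.* By padding, assume that $d$ is $2$, $4$ or $5$ in the respective cases. Assume first that all $\alpha^j_t$ are positive.

**Step 1: choosing the families.** Take the cascade of Proposition 1. Let each input range over $S^1$ in case 1 and over $S^3$ in case 2. In case 3, let it range over the half-turns, which form a projective plane $\mathbb{RP}^2\subset\mathbb{RP}^3\cong\mathrm{SO}(3)$. In each case, the dimension of the family equals the type of the cascade.

Let $M$ be the largest constant in Proposition 2, and put $C=2M^7$. For every $\varepsilon>0$, Proposition 3 gives a probe $Z$ on which the final state of the cascade is within $\varepsilon$ of a constant. Its words have a length $T_0\le2M^{7N}\le C^N$ that does not depend on $\varepsilon$, and they end with the token $1$.

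**Step 2: every target occurs.** Let $g\colon Z\to G$ be the product of the tokens. In cases 1 and 2, degrees add, so $g$ has odd degree and is surjective.

In case 3, let $u$ generate $H^1(\mathrm{SO}(3);\mathbb Z_2)$. Multiplication pulls $u$ back to $u\times1+1\times u$. Modulo two, it therefore pulls $u^2$ back to $u^2\times1+1\times u^2$. The class $u^2$ restricts to the top class of $\mathbb{RP}^2$, so

$$\langle g^*u^2,[Z]\rangle=\sum_t\deg z_t=1\pmod 2.$$

Suppose that some target $y\in S^2$ is missed. Then $g$ takes values in $\{R:Rv_0\ne y\}$, which is a circle bundle over a plane. This space has no second cohomology, a contradiction.

**Step 3: passing to the limit.** Let $\varepsilon\to0$ along a sequence on which the constants converge. For each target, choose a word with that target from each probe. By compactness, a subsequence of these words converges. The limit word has the same target, ends with $1$, and leads exactly to the limiting state. This proves blindness at length $T_0$. In case 2, the same argument applies with the product in place of the target.

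If some $\alpha^j_t$ vanish, apply the result to the networks with coefficients $\alpha^j_t+\varepsilon$. At length $T_0$, their states converge uniformly to the original ones as $\varepsilon\to0$, and the same limiting argument applies. Finally, appending identity tokens preserves blindness at all greater lengths. □

### A.5 Proofs of Section 4 (Matching Constructions)

*Proof of Theorem 2.* In parts 1 to 3, take $\alpha=1$ and $b=0$.

**Part 1.** Write the token as $e^{i\theta}$ with $\theta\in[-\pi,\pi]$, and let $\lambda(\theta)$ be $2\theta$ clipped to $[-\pi,\pi]$. Define imaginary quaternions

$$l(\theta)=\begin{cases}2\theta\, i,&|\theta|\le\pi/2,\\ \pi(i\sin\theta-j\cos\theta),&|\theta|\ge\pi/2,\end{cases}\qquad r(\theta)=(\lambda(\theta)-\theta)\,i.$$

Both are continuous and take equal values at $\theta=\pm\pi$, so they are continuous functions of the token. Every imaginary quaternion of norm $\pi$ exponentiates to $-1$, so $e^{l(\theta)}=e^{i\lambda(\theta)}$ for all $\theta$. For $h\in\mathbb C\subset\mathbb H$, this gives $e^{l}h\,e^{-r}=e^{i\theta}h$. Start from $h_0=v_0$.

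**Part 3.** The first block rotates a plane by $\pi$ at every step and so stores the parity of $t$. The second starts at $(v_0,0)\in\mathbb R^3\times\mathbb R^3$. Its generator is $\frac\pi2J(x_t)$ at odd steps and $-\frac\pi2J(x_t^{-1})$ at even steps, interpolated affinely in the parity coordinate. By (2), odd steps send $(v,0)$ to $(0,x_tv)$, and even steps send $(0,v)$ to $(x_tv,0)$. The target is the sum of the two halves of the state.

**Part 2.** For a unit quaternion $g$, the matrix $J(g)$ lies in $\mathfrak{sp}(2)\cong\mathfrak{so}(5)$. Use the parity block and the generators of part 3. The accumulated element of $\mathrm{Sp}(2)$ has $x_t\cdots x_1$ as the nonzero entry of its first column. Five blocks started at the basis vectors of $\mathbb R^5$ store the image of this element in $\mathrm{SO}(5)=\mathrm{Sp}(2)/\{\pm I\}$. They determine $x_t\cdots x_1$ up to sign, and hence the target.

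**Part 4.** One block counts the position $t$. Each of the registers $r^0,\dots,r^{L-1}$ stores one element of $G$ in at most nine blocks. All generators are zero.

At step $t$, let $2^\ell$ be the largest power of two dividing $t$. Overwrite register $\ell$ by taking $\alpha=0$ and $b=x_t\,r^0\cdots r^{\ell-1}$, and leave the other registers unchanged. These rules extend to continuous coefficient functions by interpolation in the counter. By induction on $t<2^L$, the running product is the product of those $r^\ell$ for which bit $\ell$ of $t$ is set, with $\ell$ increasing from left to right. □

*Proof of Corollary 1.* An abelian $G$ is a torus, and part 1 of Theorem 2 tracks each circle factor in its own block. A non-abelian $G$ admits a nontrivial homomorphism $S^3\to G$. Feeding the tokens through it gives a network over $S^3$. By the last statement of Theorem 1, its state does not determine the product in $G$ on long words. Finally, every nontrivial $G$ contains a circle, so case 1 of Theorem 1 excludes Mamba-3. □
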